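\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\numberwithin{equation}{section}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\Abb}{\mathbb{A}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\mfr}{\mathfrak{m}}
\newcommand{\dD}{\,\frac{dD}{D}}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\codim}{codim}

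\begin{document}
\title{Shapes of Algebraic Random Tuples\\ in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine the shape function, and with it the Gray--Wyner region,
  of every tuple of random variables uniformly distributed on an
  absolutely irreducible variety of bounded complexity over a finite
  field $\Fq$ of large characteristic, with error $O(\log\log q)$.
  Within this error, no auxiliary variable does better than a random
  subvariety of bounded degree. No homogeneity is assumed. The answer
  is an average of local dimension counts, and in general it differs
  from the logarithm of the norm of the incidence form. The main step
  is a theorem on differential fields of characteristic zero, which
  compares ranks of Jacobian matrices with transcendence degrees. We
  also show, in every characteristic and with the same error, that
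  the entanglement of the pair defined by a bilinear map of bounded
  size is $\log q$ times the slice rank of the map. Matrix
  multiplication gives explicit pairs whose shape is minimal, up to
  this error, for all positive rational proportions of $H(X|Y)$,
  $H(Y|X)$ and $I(X:Y)$.
\end{abstract}

\section{Shape function of a random point on a variety}
\label{s:intro}
The \emph{shape function}, defined for pairs by Matveev and
Romashchenko in~\cite{MR26}, records how the entropies of a random
tuple can be changed by conditioning. For $X=(X_{1},\dots,X_{r})$ and
$\alpha\in[0,1]^{r}$ it is
\[
  \Scal(X)(\alpha):=
  \sup_{W}\Big\{H(X|W)-\sum_{i}(1-\alpha_{i})H(X_{i}|W)\Big\},
\]
where $W$ runs over the finite-valued variables jointly distributed
with $X$. For a pair $(X,Y)$ it encodes the Gray--Wyner
region~\cite{GW74} and the lower boundary of the tension
region~\cite{PP14}. In particular it gives the \emph{entanglement}
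\begin{equation}\label{eq:ent}
  \begin{aligned}
    \Ecal(X,Y)&:=\inf_{W}\big\{I(X:Y|W)+I(W:Y|X)+I(X:W|Y)\big\}\\
    &\phantom{:}=H(X|Y)+H(Y|X)-3\Scal(X,Y)(\tfrac13,\tfrac13).
  \end{aligned}
\end{equation}

The standard examples in this subject are algebraic: an incident
point and line, or two orthogonal subspaces over a finite field,
see~\cite{CMRSV02}. For balanced expanders the shape is found
in~\cite{MR26}, with error $O(\log H(XY))$. For edge-transitive
graphs Matveev~\cite{Mat26} identifies it with the logarithm of a
norm of the incidence form. A general algebraic pair is of neither
kind. It has a natural supply of extensions, where $W$ is a member of
an algebraic family of subvarieties. We ask whether an arbitrary $W$
can do better, and prove that in large characteristic it cannot.

Let $\Abb^{N}=\Abb^{n_{1}}\times\dots\times\Abb^{n_{r}}$, $n_i\geq1$,
with projections $\pi_{i}$. A \emph{variety} is an irreducible closed
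set over an algebraically closed field, and an \emph{$\Fq$-variety}
is a variety over $\overline{\mathbb{F}}_{q}$ that is defined over
$\Fq$. Put
\[
  \dbf(V):=(\dim V,\dim\pi_{1}V,\dots,\dim\pi_{r}V),
  \qquad
  \ell_{\alpha}(v):=v_{0}-\sum_{i\geq1}(1-\alpha_{i})v_{i}.
\]
The \emph{local shape} of an $\Fq$-variety $Z$ at a point
$a\in Z(\Fq)$ is
\[
  \sigma_{a}(\alpha):=\max\big\{\ell_{\alpha}(\dbf(V)):
  V\subset Z\text{ an $\Fq$-variety, $a$ a smooth point of $V$}\big\}.
\]
It lies between $0$ and $N$. Our main result is the following.

\begin{theoremA}\label{p:main}
  For all $N$ and $c$ there is $C$ with the following property. Let
  $Z\subset\Abb^{N}$ be an $\Fq$-variety of degree at most $c$, where
  the characteristic of $\Fq$ exceeds $C$. Let
  $X=(X_{1},\dots,X_{r})$ be a random point of $Z(\Fq)$ with
  $H(X)\geq\dim Z\cdot\log q-\Delta$, where $\Delta\geq0$. Then for
  all $\alpha\in[0,1]^{r}$
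  \[
    \big|\Scal(X)(\alpha)-\log q\cdot\Ebb\,\sigma_{X}(\alpha)\big|
    \leq C(\Delta+\log\log q).
  \]
  Within the same error, the supremum defining $\Scal(X)(\alpha)$ is
  attained by a random $\Fq$-subvariety $W\subset Z$ of degree at
  most $C$ that contains $X$.
\end{theoremA}

The uniform distribution on $Z(\Fq)$ has $\Delta=O(1)$. It follows
that, for given $N$ and $c$ and in large characteristic, the
normalized shapes of uniform points are close to a finite list of
piecewise affine functions with rational coefficients,
Corollary~\ref{p:finite}. The average in the theorem cannot be
replaced by a generic value. The local shape may take different
values on sets of positive density, and the shape may differ from the
$\log$-norm by a positive multiple of $\log q$; see
Section~\ref{s:example}.

The proof has two parts. The polynomial method converts an arbitrary
extension into subvarieties of $Z$. Their degrees, however, may grow
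with $q$. Such subvarieties may have very few rational points and need
not move in families, so they do not yield an extension. We therefore
pass to a limit, in which they become formal germs, and replace these
germs by algebraic families. This is done by the next theorem. For a
tuple $z$ in a field with derivations
$\partial_{1},\dots,\partial_{d}$, let $\rk z$ be the rank of the
matrix with rows $\partial_{j}z$.

\begin{theoremA}\label{p:diff}
  Let $K$ be a field of characteristic zero with finitely many
  commuting derivations, all vanishing on a subfield $k_{0}$. Let
  $z=(z_{1},\dots,z_{r})$, $z_{i}\in K^{n_{i}}$, and
  $\alpha\in[0,1]^{r}$. Then there is a field
  $k_{0}\subset K_{0}\subset K$, finitely generated over $k_{0}$, with
  \[
    \td(z/K_{0})-\sum_{i}(1-\alpha_{i})\td(z_{i}/K_{0})
    \geq
    \rk z-\sum_{i}(1-\alpha_{i})\rk z_{i}.
  \]
\end{theoremA}

Applied to meromorphic functions, this says that no analytic
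submanifold of a complex variety has a larger value of
$\ell_{\alpha}$ than all algebraic subvarieties.

For one class of pairs the local shape reduces to linear algebra, and
the restriction on the characteristic is not needed.

\begin{theoremA}\label{p:tensor}
  Let $\Phi:L_{1}\times L_{2}\to L_{3}$ be a bilinear map of
  finite-dimensional spaces over any finite field $\Fq$. Let $x,y,u$
  be independent and uniform in $L_{1},L_{2},L_{3}$, and put
  $X:=(x,u)$, $Y:=(y,u+\Phi(x,y))$. For $\alpha,\beta\geq0$ with
  $\gamma:=1-\alpha-\beta\geq0$,
  \[
    \Scal(X,Y)(\alpha,\beta)=\log q\cdot
    \max\{\alpha\dim A_{1}+\beta\dim A_{2}-\gamma\dim A_{3}\}
    +O(\log\log q).
  \]
  The maximum is over subspaces $A_{i}\subset L_{i}$ with
  $\Phi(A_{1},A_{2})\subset A_{3}$, and the implied constant depends
  only on the dimensions of the $L_i$. In particular, with the same
  error, $\Ecal(X,Y)$ is $\log q$ times the slice rank of $\Phi$.
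\end{theoremA}

Matrix multiplication then gives explicit pairs of minimal shape, up
to $O(\log H(XY))$, for all positive rational proportions of $H(X|Y)$,
$H(Y|X)$ and $I(X:Y)$, Corollary~\ref{p:rigid}. This
strengthens~\cite[Theorem~C]{MR26}, which gives maximal entanglement
up to $\delta\cdot H(XY)$ for a dense set of proportions.

That algebraic dependence can be approximated by entropies is a
theorem of Mat\'u\v{s}~\cite{Mat24}; Theorem~\ref{p:main} goes in the
opposite direction. The first part of its proof is a counting
inequality of Brascamp--Lieb type. Such inequalities are studied for
averages over finite fields in~\cite{CSW08}, proved for polynomial
maps under a hypothesis on their differentials in~\cite{Joh26}, and
conjectured under a hypothesis on subvarieties in~\cite{Sla26}. They
bound a norm, whereas we need a bound that keeps track of the point.
We use the closures of bounded degree of Nie and Wang~\cite{NW15}, and
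converses to B\'ezout's inequality in the spirit
of~\cite{CP99,Tao12,Wal20}. The proof of Theorem~\ref{p:diff} borrows
differentiation with respect to parameters from~\cite{EKL95}, and the
study of a component that persists under differentiation from zero
estimates~\cite{Phi86}.

The constant $C$ comes from a compactness argument and is not
explicit. The upper bound in Theorem~\ref{p:main} holds in every
characteristic. We do not know whether the lower bound does.

Section~\ref{s:prelim} fixes notation, and Section~\ref{s:hilbert}
contains the estimates for Hilbert functions that both parts of the
proof use. The upper bound is proved in Section~\ref{s:upper},
Theorem~\ref{p:diff} in Section~\ref{s:diff}, and
Theorem~\ref{p:main} in Section~\ref{s:main}.
Section~\ref{s:apps} contains the example and the proof of
Theorem~\ref{p:tensor}.

\section{Notation, conventions, recollections}
\label{s:prelim}
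\subsection{Counting points}
Logarithms are natural, and for $q=2$ we read $O(\log\log q)$ as
$O(1)$. Implied constants depend only on $N$ and $c$ unless stated
otherwise. A closed set of dimension $e$ and bounded degree has
$O(q^{e})$ points over $\Fq$. An $\Fq$-variety of dimension $e$ and
bounded degree has $q^{e}+O(q^{e-1/2})$ points, by the Lang--Weil
estimate~\cite{LW54}. A variety of degree $c$ is the zero set of
polynomials of degree at most $c$.

For sets given by boundedly many polynomials of bounded degree,
irreducibility, degree, smoothness at a point and the dimensions of
projections are quantifier-free conditions on the coefficients,
uniformly in the characteristic. They therefore pass between an
ultraproduct and almost all of its factors. An infinite ultraproduct
$k$ of finite fields is \emph{pseudo-algebraically closed}: the
$k$-points are dense in each variety defined over $k$,
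see~\cite{Ax68}.

\subsection{Closures of bounded degree}
Let $F$ be algebraically closed, $R:=F[x_{1},\dots,x_{N}]$, and let
$R_{D}$ be the space of polynomials of degree at most $D$. For a
proper ideal $J$ put
\[
  J_{D}:=J\cap R_{D},\qquad h_{J}(D):=\dim R_{D}/J_{D},
\]
and let $\Cl_{D}(J)$ be the zero set of $J_{D}$. A nonempty subset of
$\Abb^{N}$ may stand in place of its ideal. An object indexed by a
real $D$ is the one indexed by $\lfloor D\rfloor$.

Let $a$ be an isolated zero of $J$. For $1\leq j\leq N$ let
$D_{j}(J,a)$ be the least integer $D\geq1$ for which the local
dimension $\dim_{a}\Cl_{D}(J)$ is less than $j$. These numbers do not
increase with $j$. We set
\[
  b(J,a):=\int_{1}^{\infty}\dim_{a}\Cl_{D}(J)\dD
  =\sum_{j}\log D_{j}(J,a).
\]
The \emph{measure} of a set of degrees always refers to $dD/D$.

\section{Hilbert functions}
\label{s:hilbert}
\subsection{Dimension and rank}
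An ideal $J$ is \emph{unmixed of dimension $e$} if all its associated
primes have dimension $e$. Let $t=(t_{1},\dots,t_{e})$ be general
linear forms. Then $R/J$ is a finite torsion-free $F[t]$-module of
rank $\deg J=\sum_{P}\mathrm{length}(R_{P}/J R_{P})\deg P$, the sum
being over the associated primes. The \emph{rank} of a subset of such
a module is the dimension of its span over $F(t)$. The next lemma
refines Chardin's upper bound~\cite{Cha89}.

\begin{lemma}\label{p:rank}
  Let $P_{1},\dots,P_{n}$ be primes of dimension $e$, not necessarily
  distinct. An $F$-subspace $U\subset\bigoplus_{i}R_{D}/(P_{i})_{D}$
  of rank $\varrho$ has dimension at most $\varrho\binom{D+e}{e}$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{p:rank}.}
After a translation of $t$, each $B_{i}:=R/P_{i}$ is free at the
origin. Choosing bases there, we embed $\bigoplus B_{i}$ in a free
$F[[t]]$-module with basis $(\mathbf{e}_{j})$. Let $g\neq0$ in
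$B_{i}$ have degree at most $D$. Since $t$ is general, it defines a
finite map on the projective closure of the zero set of $P_i$. Hence
the norm of $g$ is a nonzero polynomial in $t$ of degree at most
$D\deg P_{i}$. The norm is a determinant of size $\deg P_{i}$, so $g$
vanishes at $t=0$ to order at most $D$.

Order the terms $t^{\gamma}\mathbf{e}_{j}$ by $|\gamma|$, then
lexicographically by $\gamma$, then by $j$. The nonzero elements of
$U$ have exactly $\dim U$ different lowest terms, all with
$|\gamma|\leq D$. Elements whose lowest terms involve different
$\mathbf{e}_{j}$ are independent over $F[[t]]$. So at most $\varrho$
indices $j$ occur.\qed

\subsection{Growth}
Let $\varrho_{J}(D)$ be the rank of the image of $R_{D}$ in $R/J$. We
call an unmixed ideal \emph{tame} if
$h_{J}(D)\leq\varrho_{J}(D)\binom{D+e}{e}$ for all integers $D\geq0$.
Radical unmixed ideals are tame by Lemma~\ref{p:rank}. Put
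$\kappa:=2^{-N}/N!$ and $C_{0}:=4N^{2}$.

\begin{lemma}\label{p:growth}
  Let $J$ be unmixed of dimension $e$, and let $D,E\geq1$ be integers.
  \begin{enumerate}
  \item[(i)] If $J$ is tame, then $h_{J}(D)\leq\deg J\binom{D+e}{e}$,
    and for $D\geq E$
    \[
      h_{J}(D-1)\geq\kappa\,(D/E)^{e}\,h_{J}(E-1).
    \]
  \item[(ii)] If the associated primes of $J$ are minimal over $J_{E}$
    and $D\geq C_{0}E$, then
    $h_{J}(D)\geq\frac34\deg J\binom{D+e}{e}$.
  \end{enumerate}
\end{lemma}
Part (ii) is essentially due to Chardin and Philippon~\cite{CP99}.

\paragraph{Proof of Lemma~\ref{p:growth}.}
Multiplying independent elements by monomials in $t$ gives
\begin{equation}\label{eq:free}
  h_{J}(D+l)\geq\varrho_{J}(D)\tbinom{l+e}{e}
  \qquad(D,l\geq0).
\end{equation}
The first claim in (i) is immediate. By~\eqref{eq:free} and tameness,
$h_{J}(D-1)/h_{J}(E-1)\geq(D-E+1)^{e}/(e!\,E^{e})$. This proves the
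second claim for $D\geq2E$, and for $D<2E$ monotonicity suffices.

For (ii) it is enough to show that $\varrho_{J}(NE)=\deg J$, since
then~\eqref{eq:free} applies and $(1-NE/D)^{e}\geq\frac34$. Complete
$t$ to coordinates $(t,y)$, and let $\Omega$ be the algebraic closure
of $F(t)$. The points of the finite algebra $\Omega[y]/J\Omega[y]$ are
isolated zeros of $J_{E}$. They remain isolated zeros of $N-e$ general
linear combinations $f_{j}$ of elements of $J_{E}$. Let $Q$ be the
product of the local algebras of $(f_{j})$ at these points. It
surjects onto $\Omega[y]/J\Omega[y]$, so it suffices to show that
polynomials of degree at most $NE$ span $Q$.

Write $f_{j}(y)-f_{j}(y')=\sum_{l}g_{jl}(y,y')(y_{l}-y'_{l})$ with
$\deg g_{jl}<E$, and put $G:=\det(g_{jl})$. By Cramer's rule
$(y_{l}-y'_{l})G=0$ in $Q\otimes Q$. Hence
$\lambda\mapsto(\mathrm{id}\otimes\lambda)G$ is a $Q$-linear map
$Q^{*}\to Q$. Each nonzero submodule of $Q^{*}$ contains the evaluation
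at one of the points $a$. The image of this functional is $G(y,a)$,
which generates the socle of the local complete intersection at
$a$, see~\cite{SS75}, and so is nonzero. Thus the map is injective,
hence onto. Its image consists of classes of polynomials of degree at
most $NE$.\qed

\section{Subsets and subvarieties}
\label{s:upper}
Here $F=\overline{\mathbb{F}}_{q}$, and the characteristic is
arbitrary. The polynomials $x_{j}^{q}-x_{j}$ show that
$D_{j}(\Asf,a)\leq q$ for $a\in\Asf\subset\Fq^{N}$.

\subsection{Cardinality as an integral of dimensions}
\begin{proposition}\label{p:inverse}
  Every set $\Bsf\subset\Fq^{N}$ has a partition into
  $O((\log q)^{N})$ parts $\Bsf'$ such that
  $b(\Bsf',a)\leq\log|\Bsf|+O(1)$ for all $a\in\Bsf'$.
\end{proposition}

\begin{proposition}\label{p:forward}
  For every nonempty $\Asf\subset\Fq^{N}$ there are a point
  $a\in\Asf$ and $\Fq$-varieties $V_{D}\subset\Cl_{D}(\Asf)$,
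  $1\leq D<q$, having $a$ as a smooth point, such that
  \[
    \int_{1}^{q}\dim V_{D}\dD\geq\log|\Asf|-O(1).
  \]
\end{proposition}

Rationality and smoothness come from the following lemma, in which
$C_{1}:=NC_{0}$. For smoothness over $\mathbb{C}$
compare~\cite{TYZ26}.

\begin{lemma}\label{p:smooth}
  Let a variety $U$ be a component of $\Cl_{E}(U)$ for an integer
  $E\geq1$. There is a polynomial $g$ of degree at most $C_{1}E$, not
  identically zero on $U$, with the following property. If
  $g(a)\neq0$ at a point $a\in U\cap\Fq^{N}$, then $U$ is defined over
  $\Fq$ and smooth at $a$.
\end{lemma}

\paragraph{Proof of Proposition~\ref{p:inverse}.}
Split $\Bsf_{0}:=\Bsf$ according to the dyadic size of
$D_{1}(\Bsf_{0},a)$, split each part $\Bsf_{1}$ according to the
dyadic size of $D_{2}(\Bsf_{1},a)$, and so on. A final part comes with
a chain $\Bsf_{0}\supset\dots\supset\Bsf_{N}$ and powers of two
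$E_{1}\geq\dots\geq E_{N}\geq E_{N+1}:=1$, where
$E_{j}\leq D_{j}(\Bsf_{j-1},a)<2E_{j}$ for $a\in\Bsf_{j}$. Each point
of $\Bsf_{j}$ lies on a $j$-dimensional variety inside
$\Cl_{E_{j}-1}(\Bsf_{j-1})$. Lemma~\ref{p:growth}(i), applied to the
union of these varieties, gives
\[
  h_{\Bsf_{j-1}}(E_{j}-1)\geq
  \kappa\,(E_{j}/E_{j+1})^{j}\,h_{\Bsf_{j}}(E_{j+1}-1).
\]
Hence $|\Bsf|\geq\kappa^{N}\prod E_{j}$, while
$D_{j}(\Bsf_{N},a)<2E_{j}$ for $a\in\Bsf_{N}$.\qed

\paragraph{Proof of Lemma~\ref{p:smooth}.}
Let $P$ be the ideal of $U$, and $D:=C_{0}E$. Suppose first that the
Frobenius conjugate $P'$ differs from $P$. If $P'_{D}=P_{D}$, then
$J:=P\cap P'$ satisfies the hypothesis of Lemma~\ref{p:growth}(ii),
has degree $2\deg P$, and has $h_{J}(D)=h_{P}(D)$. This contradicts
part (i). So $P'_{D}\neq P_{D}$, and since these spaces have the same
dimension, there is $g\in P'_{D}\setminus P$. It vanishes on all of
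$U\cap\Fq^{N}$.

Now let $P'=P$, and let $J$ be the $P$-primary component of the ideal
generated by $P_{D}$. Again $J_{D}=P_{D}$, so Lemma~\ref{p:growth}
gives $\frac34\deg J\leq\deg P$. Hence $J=P$. The Jacobian matrix of
$P_{D}$ therefore has rank $\codim U$ at a general point of $U$. Take
for $g$ a minor of this size that is nonzero on $U$.\qed

\paragraph{Proof of Proposition~\ref{p:forward}.}
To each variety $Y$ of positive dimension that meets $\Asf$ we attach
a list of at most $N+1$ polynomials, none identically zero on $Y$. The
first, $g_{Y}$, has the least degree among such polynomials vanishing
on $\Asf\cap Y$. This degree is at most $q$.

For the others, let $u(D)$ be the largest dimension of a variety
between $Y$ and $\Cl_{D}(Y)$. Each value $u$ is taken on an interval
$I_{u}$ of positive integers, with least element $E_{u}$. Choose a
variety $U_{u}$ of dimension $u$ with
$Y\subset U_{u}\subset\Cl_{D}(Y)$ for all $D\in I_{u}$. It is a
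component of $\Cl_{E_{u}}(U_{u})=\Cl_{E_{u}}(Y)$, so
Lemma~\ref{p:smooth} provides a polynomial $g_{u}$. If
$C_{1}E_{u}\in I_{u}$, then $g_{u}$ is not identically zero on $Y$,
and we add it to the list.

For $a\in\Asf$ construct $\Abb^{N}=Y_{N}\supset\dots\supset
Y_{0}=\{a\}$ as follows. Among the polynomials on the list of $Y_{j}$
that vanish at $a$, take one of least degree $\delta_{j}$. Let
$Y_{j-1}$ be a component through $a$ of its zero set in $Y_{j}$. By
B\'ezout's inequality and induction on $\dim Y$, the sum of
$\prod\delta_{j}^{-1}$ over all chains descending from $Y$ is at most
$(N+1)^{\dim Y}\deg Y$. So we can fix $a$ with
$\sum\log\delta_{j}\geq\log|\Asf|-O(1)$.

Let $j(D)$ be the largest $j$ with $\delta_{j}>D$, or $0$ if there is
none. Then $\int_{1}^{q}j(D)\,dD/D\geq\sum\log\delta_{j}$. Suppose
that $j=j(D)>0$, and let $u=u(D)\geq j$ refer to $Y=Y_{j}$. Since
$\deg g_{Y}>D$, we have $Y\subset\Cl_{D}(\Asf)$, and so
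$U_{u}\subset\Cl_{D}(\Asf)$. If $D\geq C_{1}E_{u}$, then $g_{u}$ is on
the list and has degree less than $\delta_{j}$. Hence
$g_{u}(a)\neq0$, and we take $V_{D}:=U_{u}$. In all other cases take
$V_{D}:=\{a\}$. Then $\dim V_{D}\geq j(D)$ outside a set of measure
at most $N^{2}\log C_{1}$.\qed

\subsection{Upper bound for the shape}
\begin{proposition}\label{p:upper}
  Let $Z\subset\Abb^{N}$ be an $\Fq$-variety of degree at most $c$.
  For every random point $X$ of $Z(\Fq)$ and every $\alpha\in[0,1]^r$,
  \[
    \Scal(X)(\alpha)\leq\log q\cdot\Ebb\,\sigma_{X}(\alpha)+O(\log\log q).
  \]
\end{proposition}

\paragraph{Proof of Proposition~\ref{p:upper}.}
Write $s_{i}:=1-\alpha_{i}$. Let $\Asf\subset Z(\Fq)$ be nonempty,
and partition each $\pi_{i}\Asf$ by Proposition~\ref{p:inverse}.
Choose $\Asf'\subset\Asf$ with
$\log|\Asf'|\geq\log|\Asf|-O(\log\log q)$ such that each
$\pi_{i}\Asf'$ lies in a single part $\Bsf_{i}$. Apply
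Proposition~\ref{p:forward} to $\Asf'$. For $D\geq c$ we have
$V_{D}\subset Z$ and $\pi_{i}V_{D}\subset\Cl_{D}(\Bsf_{i})$, so
\[
  \dim V_{D}\leq\sigma_{a}(\alpha)
  +\sum s_{i}\dim_{\pi_{i}a}\Cl_{D}(\Bsf_{i}).
\]
Integration gives
\begin{equation}\label{eq:sets}
  \log|\Asf|\leq\log q\cdot\max_{a\in\Asf}\sigma_{a}(\alpha)
  +\sum s_{i}\log|\pi_{i}\Asf|+O(\log\log q).
\end{equation}

Let $p_{i}$ be the distribution of $X_{i}$. Define
$T=(T_{0},\dots,T_{r})$ by $T_{0}:=\sigma_{X}(\alpha)$ and
$T_{i}:=\min\{\lfloor-\log p_{i}(X_{i})\rfloor,\lceil N\log q\rceil\}$.
Then $H(T)=O(\log\log q)$ and $\Ebb T_{i}\leq H(X_{i})$. The set
$\Asf_{T}$ of atoms of $X$ with a given value of $T$ satisfies
$\log|\pi_{i}\Asf_{T}|\leq T_{i}+1$. Since
$H(X)\leq H(T)+\Ebb\log|\Asf_{T}|$, inequality~\eqref{eq:sets} yields
\[
  H(X)-\sum s_{i}H(X_{i})\leq
  \log q\cdot\Ebb\,\sigma_{X}(\alpha)+O(\log\log q).
\]
Apply this to $X$ conditioned on each value of $W$, and average.\qed

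\section{Ranks and transcendence degrees}
\label{s:diff}
Let $K$, $k_{0}$ and $z\in K^{N}$ be as in Theorem~\ref{p:diff}, and
let $F$ be the algebraic closure of $K$. The derivations
$\partial_{1},\dots,\partial_{d}$ extend uniquely to $F$, and they act
on $R$ through the coefficients. Let $\mfr\subset R$ be the maximal
ideal of $z$. In this section implied constants may depend on all of
these data, but not on the parameters $m$ and $D$.

\subsection{Thickening of a prime ideal}
For a prime $P\subset R$ put $P^{[-1]}:=R$ and
\[
  P^{[l]}:=\{f\in R:\partial^{\gamma}f\in P\text{ for all }|\gamma|\leq l\}.
\]
By the Leibniz rule this is an ideal containing $P^{l+1}$.
Differentiation does not raise the degree, so
\begin{equation}\label{eq:shift}
  \mfr^{[m]}_{D}\subset P\subset\mfr
  \quad\text{implies}\quad
  \mfr^{[m+l]}_{D}\subset P^{[l]}\subset\mfr^{[l]}.
\end{equation}

Let $B:=R/P$, let $L$ be its field of fractions, and let
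$\tau=(\tau_{1},\dots,\tau_{d})$ be new variables. The \emph{symbol}
of $f\in P^{[k-1]}$ is the form
\[
  \sym_{k}f:=\sum_{|\gamma|=k}(\partial^{\gamma}f\bmod P)\,
  \frac{\tau^{\gamma}}{\gamma!}\in B[\tau].
\]
The map $\sym_{k}$ is $R$-linear with kernel $P^{[k]}$, and symbols
are multiplicative. Let $\Ncal$ be the $L$-span of the linear forms
$\sym_{1}P$, and put $\rho(P):=\dim_{L}\Ncal$. Note that
$\rho(\mfr)=\rk z$.

\begin{lemma}\label{p:symbol}
  The $L$-span of $\sym_{k}P^{[k-1]}$ is the space of forms of degree
  $k$ in the algebra $L[\Ncal]$ generated by $\Ncal$. The ideal
  $P^{[l]}$ is $P$-primary and tame, and its degree is
  $\deg P\binom{l+\rho(P)}{l}$.
\end{lemma}

\begin{lemma}\label{p:jets}
  For $m\geq1$ we have $b(\mfr^{[m]},z)=\rk z\cdot\log m+O(1)$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{p:symbol}.}
Products of $k$ elements of $P$ give one inclusion. Conversely, let
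$g=\sym_{k}f$ with $k\geq1$. Its partial derivatives of order $k-1$ in
$\tau$ are the forms $\sym_{1}\partial^{\gamma}f$, $|\gamma|=k-1$,
which lie in $\Ncal$. So the derivative of $g$ along any vector
annihilated by $\Ncal$ is zero. In characteristic zero this means
that $g\in L[\Ncal]$.

The symbols embed the quotients $P^{[k-1]}/P^{[k]}$, $0\leq k\leq l$,
in free $B$-modules. Hence $P^{[l]}$ is primary, and the first claim
gives its length. Moreover
\begin{equation}\label{eq:graded}
  h_{P^{[l]}}(D)=\sum_{k\leq l}\dim_{F}\sym_{k}P^{[k-1]}_{D}.
\end{equation}
The coefficients of the symbols on the right have degree at most $D$.
The ranks of these spaces add up to at most $\varrho_{P^{[l]}}(D)$,
since elements with independent symbols are independent. Tameness now
follows from Lemma~\ref{p:rank}.\qed

\paragraph{Proof of Lemma~\ref{p:jets}.}
Put $\rho:=\rk z$ and $D_{j}:=D_{j}(\mfr^{[m]},z)$, $D_{N+1}:=1$. By
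Lemma~\ref{p:symbol}, $\dim R/\mfr^{[l]}=\binom{l+\rho}{\rho}$. Choose
general $f_{j}\in\mfr^{[m]}_{D_{j}}$ for $j=N,\dots,1$. Each lowers
the dimension at $z$ of the common zero set by one, so $z$ is an
isolated common zero. B\'ezout's inequality gives
$\binom{m+\rho}{\rho}\leq\prod D_{j}$.

For the opposite bound choose a prime $P$ of dimension $j$ with
$\mfr^{[m]}_{D_{j}-1}\subset P\subset\mfr$. By~\eqref{eq:shift} and
Lemma~\ref{p:growth}(i) for $P^{[l]}$,
\[
  h_{\mfr^{[m+l]}}(D_{j}-1)\geq
  \kappa\,(D_{j}/D_{j+1})^{j}\,h_{\mfr^{[l]}}(D_{j+1}-1).
\]
Take $l=(N-j)m$ and multiply over $j$. This gives
$\binom{Nm+\rho}{\rho}\geq\kappa^{N}\prod D_{j}$.\qed

\subsection{Defective primes}
Let $K_{P}$ be the field generated over $k_{0}$ by the coefficients of
the reduced Gr\"obner basis of $P$, for a fixed monomial order. A
prime $P\subset\mfr$ of dimension $e$ satisfies $\td(z/K_{P})\leq e$.
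We call it \emph{defective} if the inequality is strict, that is, if
$z$ is a special point of its zero set. Any prime $P\subset\mfr$ gives
the bound $h_{\mfr^{[m]}}(D)=O_P(m^{\rho(P)}D^{e})$. A defective prime
gives a better one.

\begin{proposition}\label{p:defect}
  There is a constant $C_{2}$ such that, for every defective prime
  $P$ of dimension $e$ and all $1\leq D\leq m$,
  \[
    h_{\mfr^{[m]}}(D)\leq C_{2}\,m^{\rho(P)}D^{e}
    \Big(\frac1D+\frac Dm\Big).
  \]
\end{proposition}

\paragraph{Proof of Proposition~\ref{p:defect}.}
The inequality involves $P$ only through $e$ and $\rho:=\rho(P)$,
which take finitely many values. So it suffices to prove it with a
constant depending on $P$. For $\eta\in F^{d}$ write
$\partial_{\eta}:=\sum\eta_{j}\partial_{j}$ and
$\nabla_{\eta}:=\sum\eta_{j}\,\partial/\partial\tau_{j}$.

\emph{Case 1: $\Ncal$ has a basis with coefficients in $F$.}
The vectors $\eta\in F^{d}$ annihilated by $\Ncal$ form a space of
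dimension $d-\rho$, and they satisfy $\partial_{\eta}P\subset P$. If
$g$ belongs to the reduced Gr\"obner basis, then $\partial_{\eta}g$
lies in $P$ and involves only standard monomials, so it is zero. Thus
$\partial_{\eta}$ vanishes on $K_{P}$ and on its algebraic closure.
Let $P_{0}\subset\mfr$ be generated by the polynomials over this
closure that vanish at $z$. It is a prime of dimension
$\td(z/K_{P})\leq e-1$. It is stable under all these
$\partial_{\eta}$, so $\rho(P_{0})\leq\rho$. By Lemma~\ref{p:symbol},
\[
  h_{\mfr^{[m]}}(D)\leq h_{P_{0}^{[m]}}(D)=O_{P}(m^{\rho}D^{e-1}).
\]

\emph{Case 2: $\Ncal$ has no such basis.}
Take a basis $\phi_{1},\dots,\phi_{\rho}\in B[\tau]$ of $\Ncal$.
Choose a smooth $F$-point of the zero set of $P$ at which these forms
stay independent, and let $(\mathcal{O},\mathfrak{n})$ be its local
ring. The values of the $\phi_{j}$ at this point do not span $\Ncal$
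over $L$. Hence there is $\eta\in F^{d}$ such that all
$\phi_{j}(\eta)$ lie in $\mathfrak{n}$, but not all are zero.

Let $g=\sym_{k}f$ with $\deg f\leq D$. The $\phi_{j}$ are part of a
basis of linear forms over $\mathcal{O}$, so Lemma~\ref{p:symbol}
gives $g\in\mathcal{O}[\phi_{1},\dots,\phi_{\rho}]$. The coefficients
of $\nabla_{\eta}^{n}g$ therefore lie in $\mathfrak{n}^{n}$. They are
also classes of polynomials of degree at most $D$. By B\'ezout's
inequality a nonzero such class vanishes to order at most $D\deg P$.
So $\nabla_{\eta}^{n}g=0$ for $n:=D\deg P+1$.

In suitable linear coordinates on $L[\Ncal]$, the operator
$\nabla_{\eta}$ is one of the $\rho$ partial derivatives. Hence the
symbols in~\eqref{eq:graded}, with $l=m$, span over $L$ a space of
dimension at most $n(m+1)^{\rho-1}$. Their rank is at most $\deg P$
times this number, and Lemma~\ref{p:rank} gives
$h_{\mfr^{[m]}}(D)\leq h_{P^{[m]}}(D)=O_{P}(m^{\rho-1}D^{e+1})$.\qed

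\subsection{Proof of Theorem~\ref{p:diff}}
Let $m$ be large and $\lambda:=\lceil(\log m)^{2}\rceil$. Put
$e_{m}(D):=\dim_{z}\Cl_{D}(\mfr^{[m]})$, and define $e_{m}^{i}(D)$ in
the same way for $z_{i}\in\Abb^{n_{i}}$. Call $D$ \emph{good} if
\[
  \log m\leq D\leq m/\log m
  \qquad\text{and}\qquad
  e_{m}(D)=e_{\lambda m}(D/C_{0}).
\]

\paragraph{Step 1. Choice of the degree.}
The difference $e_{\lambda m}(D/C_{0})-e_{m}(D)$ is a nonnegative
integer. By Lemma~\ref{p:jets} its integral over $D\geq1$ is
$O(\log\lambda)$. So the good degrees fill $[1,m+1]$ up to a set of
measure $O(\log\log m)$. Beyond $m+1$ the functions $e_{m}$ and
$e_{m}^{i}$ vanish. Lemma~\ref{p:jets}, applied to $z$ and to each
$z_{i}$, shows that the mean of
$e_{m}-\sum(1-\alpha_{i})e_{m}^{i}$ over the good degrees tends to
$\rk z-\sum(1-\alpha_{i})\rk z_{i}$ as $m\to\infty$. The values of
this function lie in a finite set independent of $m$. So for large $m$
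there is a good $D$ with
\begin{equation}\label{eq:good}
  e_{m}(D)-\sum(1-\alpha_{i})e_{m}^{i}(D)\geq
  \rk z-\sum(1-\alpha_{i})\rk z_{i}.
\end{equation}
Round $D$ down, and put $E:=\lfloor D/C_{0}\rfloor$, $e:=e_{m}(D)$.
Let $P$ be a prime of dimension $e$ with
$\mfr^{[m]}_{D}\subset P\subset\mfr$. Since $e_{\lambda m}(E)=e$, it
is minimal over $\mfr^{[\lambda m]}_{E}$.

\paragraph{Step 2. The prime is defined over $K$.}
Suppose that $P'$ is another such prime. For
$0\leq l\leq(\lambda-1)m$ the ideal $J:=P^{[l]}\cap P'^{[l]}$
contains $\mfr^{[m+l]}_{D}\supset\mfr^{[\lambda m]}_{E}$,
by~\eqref{eq:shift}. So Lemma~\ref{p:growth}(ii) applies to $J$, whose
degree is the sum of the degrees of $P^{[l]}$ and $P'^{[l]}$. Together
with part (i) it gives
\[
  h_{\mfr^{[m+l]}}(D)\geq h_{J}(D)\geq
  \tfrac34\big(h_{P^{[l]}}(D)+h_{P'^{[l]}}(D)\big)
  \geq\tfrac32\,h_{\mfr^{[l]}}(D).
\]
Iterating, we get
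$(3/2)^{\lambda}\leq\dim R/\mfr^{[\lambda m]}\leq(\lambda m+1)^{N}$,
which is false for large $m$. Thus $P$ is unique. The Galois group of
$F/K$ fixes $z$ and commutes with the derivations, so it preserves
$P$. Hence $K_{P}\subset K$.

\paragraph{Step 3. The prime is not defective.}
In the same way Lemma~\ref{p:growth}(ii) applies to $P^{[m]}$, and
\[
  h_{\mfr^{[2m]}}(D)\geq h_{P^{[m]}}(D)\geq
  \tfrac34\tbinom{m+\rho(P)}{m}\tbinom{D+e}{e}.
\]
If $P$ were defective, Proposition~\ref{p:defect} would bound the
left-hand side by $O(m^{\rho(P)}D^{e}/\log m)$. The constant here does
not depend on $P$, so this is impossible for large $m$.

Take $K_{0}:=K_{P}$. Then $\td(z/K_{0})=e$. The closure of the $i$-th
projection of the zero set of $P$ is a variety through $z_{i}$,
defined over $K_{0}$. It lies in the closed set that defines
$e^{i}_{m}(D)$. So $\td(z_{i}/K_{0})\leq e_{m}^{i}(D)$, and the
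theorem follows from~\eqref{eq:good}.\qed

\section{Proof of the main theorem}
\label{s:main}
\subsection{Covering by subvarieties of bounded degree}
\begin{proposition}\label{p:cover}
  For all $N,c$ there is $C$ with the following property. Let
  $Z\subset\Abb^{N}$ be an $\Fq$-variety of dimension $n$ and degree
  at most $c$, in characteristic greater than $C$. There are a
  polynomial $g$ of degree at most $C$, not identically zero on $Z$,
  and a probability distribution $\nu$ on the $\Fq$-subvarieties of
  $Z$ of degree at most $C$, such that the following holds. For each
  $a\in Z(\Fq)$ with $g(a)\neq0$ and each $\alpha\in[0,1]^r$, some
  vector $v$ with $\ell_{\alpha}(v)=\sigma_{a}(\alpha)$ satisfies
  \begin{equation}\label{eq:cover}
    \nu\{V:\dbf(V)=v,\ a\text{ is a smooth point of }V\}
    \geq q^{v_{0}-n}/C.
  \end{equation}
\end{proposition}

\paragraph{Proof of Proposition~\ref{p:cover}.}
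Suppose that $Z_{m}$ over $\mathbb{F}_{q_{m}}$ is a counterexample for
$C=m$. We may assume that $n$ and the $n_{i}$ do not depend on $m$.
A nonprincipal ultraproduct $k$ of these fields has characteristic
zero, and the $Z_{m}$ define a variety $Z$ over $k$. Let
$k_{0}\subset k$ be a countable field of definition of $Z$ that is
algebraically closed in $k$.

\emph{Step 1. Families.}
A \emph{family of type $v$} consists of a nonempty open subset $S$ of
a variety and a locally closed set $\Gamma\subset Z\times S$, both
defined over $k_{0}$, with two properties:
\begin{itemize}
\item every fibre $\Gamma^{w}\subset Z$, $w\in S$, is a smooth dense
  open subset of a variety $V$ with $\dbf(V)=v$;
\item every nonempty fibre $\Gamma_{a}\subset S$, $a\in Z$, is smooth
  of pure dimension $\dim S+v_{0}-n$.
\end{itemize}
Enumerate the families, and enumerate the polynomials
$g_{1},g_{2},\dots$ over $k_{0}$ that are not identically zero on $Z$.
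For fixed $j$, the first $j$ of each descend to $\mathbb{F}_{q_{m}}$,
with the same properties, for almost all $m$. Over this field, with
$q=q_{m}$, define $\nu$ by choosing one of the $j$ families uniformly,
then $w\in S(\Fq)$ uniformly, and taking the closure of $\Gamma^{w}$.

If $\Gamma_{a}$ has a rational point, the unique component through it
is defined over $\Fq$. The Lang--Weil estimate then
gives~\eqref{eq:cover} for the type $v$ of the family, with a constant
depending only on $j$. In this case also
$\ell_{\alpha}(v)\leq\sigma_{a}(\alpha)$ for all $\alpha$. But $Z_{m}$
is a counterexample. So for almost all $m$ there are a subvariety
$V_{m}\subset Z_m$ and a smooth point $a_{m}$ of it, both defined over
$\mathbb{F}_{q_m}$, such that
\begin{itemize}
\item[$(*_{j})$] $g_{1}\cdots g_{j}(a_{m})\neq0$, and for some
  $\alpha$ we have $\ell_{\alpha}(\dbf(V_{m}))>\ell_{\alpha}(v)$
  whenever $v$ is the type of one of the first $j$ families and its
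  fibre $\Gamma_{a_{m}}$ has a rational point.
\end{itemize}
These conditions become stronger with $j$. By a diagonal choice, one
sequence $(a_{m},V_{m})$ satisfies each of them for almost all $m$.
The limit $a\in Z(k)$ is a generic point of $Z$ over $k_{0}$, and
$\dbf(V_{m})$ equals a fixed vector $\dbf=(d_{0},\dots,d_{r})$ for
almost all $m$. There are only finitely many types. Hence for some
$\alpha$
\begin{equation}\label{eq:contra}
  \ell_{\alpha}(\dbf)>\ell_{\alpha}(v)
  \quad\text{for every family of type $v$ with }
  \Gamma_{a}(k)\neq\emptyset.
\end{equation}

\emph{Step 2. The limit germ.}
Expand the coordinate functions of $V_{m}$ in local parameters
$u=(u_{1},\dots,u_{d_{0}})$ at $a_{m}$, and pass to the ultraproduct
coefficient by coefficient. We get a point $z\in Z(k[[u]])$ with
$z(0)=a$. Its Jacobian matrix has rank $d_{0}$ at the origin. The
minors of size $d_{i}+1$ of the Jacobian matrix of $z_{i}$ vanish,
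because they vanish on $V_{m}$. So $\rk z=d_{0}$ and
$\rk z_{i}\leq d_{i}$ in the field of fractions $K$ of $k[[u]]$.

Theorem~\ref{p:diff} gives $K_{0}=k_{0}(w)\subset K$ such that the
vector
\[
  v:=\big(\td(z/K_{0}),\td(z_{1}/K_{0}),\dots,\td(z_{r}/K_{0})\big)
\]
satisfies $\ell_{\alpha}(v)\geq\ell_{\alpha}(\dbf)$. After a finite
extension we may assume that $K_{0}$ is algebraically closed in
$K_{0}(z)$. Let $S$ and $\Gamma$ be the Zariski closures over $k_{0}$
of $w$ and $(z,w)$. They are absolutely irreducible, since $k_{0}$ is
algebraically closed in $K$. The generic fibre of $\Gamma\to S$ is
absolutely irreducible, with dimension vector $v$. The map
$\Gamma\to Z$ is dominant, since $z$ specializes to the generic point
$a$. By generic smoothness we can shrink $\Gamma$, and then $S$, to
obtain a family of type $v$ with $w\in\Gamma_{z}(K)$.

\emph{Step 3. Return to the point $a$.}
Evaluation at $u=0$ is injective on $k_{0}[z]$, so $k_{0}(z)$ is a
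subfield of $k[[u]]$. In characteristic zero every subfield of a
complete local ring lies in a coefficient field. Let
$k'\supset k_{0}(z)$ be one. Then $k[[u]]=k'[[u]]$, so $k'$ is
algebraically closed in $K$, and the closure of $w$ over $k'$ is
absolutely irreducible. Evaluation at $u=0$ is an isomorphism
$k'\to k$ over $k_{0}$ that takes $z$ to $a$. In particular $k'$ is
pseudo-algebraically closed, so $\Gamma_{z}(k')\neq\emptyset$. Hence
$\Gamma_{a}(k)\neq\emptyset$, which
contradicts~\eqref{eq:contra}.\qed

\subsection{Proof of Theorem~\ref{p:main}}
The upper bound is Proposition~\ref{p:upper}. For the lower bound
take $g$ and $\nu$ from Proposition~\ref{p:cover}. Replace $\nu$ by
its average with the uniform distribution on the points of $Z(\Fq)$.
After enlarging $C$, inequality~\eqref{eq:cover} then also holds for
$v=0$ at every point. Let $v(a)$ be the vector provided by the
proposition if $g(a)\neq0$, and $v(a):=0$ otherwise.

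Let $\varepsilon$ be the probability that $g(X)=0$. There are
$O(q^{n-1})$ such points, so $H(X)\leq(n-\varepsilon)\log q+O(1)$.
Thus $\varepsilon\log q\leq\Delta+O(1)$.

Given $X=a$, draw $W$ from $\nu$ conditioned on the event
in~\eqref{eq:cover} with $v=v(a)$. The mutual information $I(X:W)$ is
at most the mean divergence of these conditional distributions from
$\nu$. So $I(X:W)\leq(n-\Ebb v_{0}(X))\log q+O(1)$, and
\[
  H(X|W)\geq\log q\cdot\Ebb v_{0}(X)-\Delta-O(1).
\]
Since $X\in W$ and $W$ has bounded degree,
$H(X_{i}|W)\leq\log q\cdot\Ebb v_{i}(X)+O(1)$. Therefore
\begin{align*}
  H(X|W)-\sum(1-\alpha_{i})H(X_{i}|W)
  &\geq\log q\cdot\Ebb\,\ell_{\alpha}(v(X))-\Delta-O(1)\\
  &\geq\log q\cdot\Ebb\,\sigma_{X}(\alpha)-(N+1)\Delta-O(1).
\end{align*}
This proves both assertions.\qed

\section{Consequences and examples}
\label{s:apps}
\subsection{Finiteness}
\begin{corollary}\label{p:finite}
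  For all $N,c$ there is a finite set $\Sigma$ of piecewise affine
  functions with rational coefficients, with the following property.
  If $Z$ and $q$ are as in Theorem~\ref{p:main} and $X$ is uniform on
  $Z(\Fq)$, then $\Scal(X)=\log q\cdot\mathbf{s}+O(\log\log q)$ for
  some $\mathbf{s}\in\Sigma$.
\end{corollary}

\paragraph{Proof of Corollary~\ref{p:finite}.}
Sort the points $a$ by the set of vectors $\dbf(V)$, where $V$ runs
over the $\Fq$-subvarieties of degree at most $C$ with $a$ as a smooth
point. By Proposition~\ref{p:cover}, $\sigma_{a}$ is the maximum of
$\ell_{\alpha}$ over this set, except for a fraction $O(1/q)$ of the
points. Each class is defined by a fixed first-order formula, with the
coefficients of the equations of $Z$ as parameters. By~\cite{CDM92}, a
nonempty class has $\mu q^{j}+O(q^{j-1/2})$ points, with $(\mu,j)$ in
a finite subset of $\mathbb{Q}\times\mathbb{N}$. So its density is
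within $O(q^{-1/2})$ of a rational number from a finite list, and
Theorem~\ref{p:main} applies.\qed

\subsection{A shape that differs from the log-norm}
\label{s:example}
Let $Q_{b}(t):=t_{1}t_{2}+t_{3}^{2}-bt_{4}^{2}$. Take a uniform
solution of $Q_{b}(x-y)=0$, with $b\in\Fq$ and $x,y\in\Fq^{4}$, and
put $X:=(b,x)$, $Y:=(b,y)$. Let $\alpha=(\frac15,\frac15)$, and let
the characteristic be large.

Consider first a subvariety $V$ on which $b$ is a nonzero constant,
and write $\dbf(V)=(d_0,d_1,d_2)$. If $V$ is not a product, then
$\ell_{\alpha}\leq\frac15(d_{1}+d_{2})-1\leq\frac35$. If it is a
product, the affine spans of its factors have orthogonal directions,
so $\ell_{\alpha}=\frac15(d_{1}+d_{2})\leq\frac45$. Equality forces
both factors to be translates of one totally isotropic plane. When $b$
is a square, every isotropic vector lies in such a plane over $\Fq$.
When $b$ is not a square, there is none, and the value $\frac35$ is
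attained by fixing $x$. A subvariety on which $b$ varies has
$\ell_{\alpha}\leq\frac45+1-\frac85=\frac15$.

So the local shape is $\frac45$ on about half of the points and
$\frac35$ on about half. Theorem~\ref{p:main} gives
\[
  \Scal(X,Y)(\tfrac15,\tfrac15)=\tfrac7{10}\log q+O(\log\log q).
\]
In contrast, indicators of an isotropic plane show that the incidence
form $M$ satisfies $\log\|M\|_{5/4,5/4}\geq\frac45\log q$.

\subsection{Proof of Theorem~\ref{p:tensor}}
Write $u':=u+\Phi(x,y)$, let $Z$ be the variety defined by this
equation, and put $a_{i}:=\dim A_{i}$.

\paragraph{Lower bound.}
Suppose that $\Phi(A_{1},A_{2})\subset A_{3}$. Choose complements, and
write $x=x'+x''$ and $y=y'+y''$ with $x'\in A_{1}$, $y'\in A_{2}$.
Put $W:=(x'',y'',u+\Phi(x',y'')\bmod A_{3})$. Given $W$, the class of
$u$ modulo $A_{3}$ is determined by $x$, and that of $u'$ by $y$. In
units of $\log q$ we get $H(XY|W)=a_{1}+a_{2}+a_{3}$,
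$H(X|W)=a_{1}+a_{3}$ and $H(Y|W)=a_{2}+a_{3}$. This gives the lower
bound with no error.

\paragraph{Upper bound.}
By Proposition~\ref{p:upper} it suffices to bound
$\ell_{(\alpha,\beta)}(\dbf(V))$ for an $\Fq$-variety $V\subset Z$
with a smooth rational point. Write $\dbf(V)=(d_{0},d_{1},d_{2})$. Let
$T$ be the $d_{0}$-dimensional space of derivations of $K:=\Fq(V)$.
Let $T_{1}$ and $T_{2}$ consist of those that kill $(y,u')$ and
$(x,u)$, respectively. Then $T_{1}\cap T_{2}=0$. The $K$-linear map
\[
  \omega(\xi):=\xi u'-\Phi(x,\xi y)=\xi u+\Phi(\xi x,y)
\]
vanishes on $T_{1}\oplus T_{2}$. For $\xi\in T_{1}$ and
$\eta\in T_{2}$ we have $\eta u'=\Phi(x,\eta y)$, and applying $\xi$
gives $\omega([\xi,\eta])=\Phi(\xi x,\eta y)$. So the $K$-spaces
$A_{1}:=T_{1}x$, $A_{2}:=T_{2}y$ and $A_{3}:=\omega(T)$ satisfy
$\Phi(A_{1},A_{2})\subset A_{3}$. Here $a_{1}=\dim T_{1}$ and
$a_{2}=\dim T_{2}$, so
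\[
  d_{0}\geq a_{1}+a_{2}+a_{3},\qquad
  d_{1}\geq d_{0}-a_{2},\qquad
  d_{2}\geq d_{0}-a_{1}.
\]
It follows that
\[
  \ell_{(\alpha,\beta)}(\dbf(V))
  \leq(1-\beta)a_{1}+(1-\alpha)a_{2}-\gamma d_{0}
  \leq\alpha a_{1}+\beta a_{2}-\gamma a_{3}.
\]
The triples of subspaces of these dimensions with
$\Phi(A_{1},A_{2})\subset A_{3}$ form a projective scheme over $\Fq$,
and we have constructed a rational map to it from $V$. Since $V$ has a
smooth rational point, this scheme has a rational point, by the
Lang--Nishimura theorem~\cite[Section~3.6]{Poo17}. This proves the
upper bound.

Finally, by~\eqref{eq:ent}, the entanglement is $\log q$ times
$\min\{\codim A_{1}+\codim A_{2}+\dim A_{3}\}$, up to the error term.
This minimum is the slice rank~\cite{ST16}.\qed

\subsection{Pairs of minimal shape}
The choices $W=Y$, $W=X$ and $W$ constant show that the shape of any
pair is at least
\[
  \Scal_{\min}(\alpha,\beta):=\max\{\alpha H(X|Y),\ \beta H(Y|X),\
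  \alpha H(X)+\beta H(Y)-I(X:Y)\}.
\]
Equality holds for $\alpha+\beta\geq1$,
see~\cite[Proposition~3.4.A]{MR26}.

\begin{corollary}\label{p:rigid}
  Let $x,y,u$ be independent uniform matrices over $\Fq$ of sizes
  $l\times m$, $m\times n$ and $l\times n$. Then the pair $X=(x,u)$,
  $Y=(y,u+xy)$ satisfies
  $\Scal(X,Y)=\Scal_{\min}+O_{l,m,n}(\log\log q)$.
\end{corollary}
Here $H(X|Y):H(Y|X):I(X:Y)=lm:mn:ln$, and every positive rational
proportion is of this form.

\paragraph{Proof of Corollary~\ref{p:rigid}.}
Let $A_{1}A_{2}\subset A_{3}$ and $\theta_{i}:=\dim A_{i}/\dim L_{i}$.
We claim that $\theta_{3}\geq\theta_{1}+\theta_{2}-1$;
compare~\cite{BCCGU17}. Over the algebraic closure, rescaling rows and
columns defines a torus action on the projective scheme of such
triples with given dimensions. By Borel's theorem it has a fixed
point, that is, a triple spanned by matrix units $E_{ij}$. Choose
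indices $i,j,k$ uniformly. With probability at least
$\theta_{1}+\theta_{2}-1$ we have $E_{ij}\in A_{1}$ and
$E_{jk}\in A_{2}$, and then $E_{ik}\in A_{3}$. This proves the claim.

So the maximum in Theorem~\ref{p:tensor} is at most the maximum over
the unit square of
\[
  \alpha\,lm\,\theta_{1}+\beta\,mn\,\theta_{2}
  -\gamma\,ln\max\{0,\theta_{1}+\theta_{2}-1\}.
\]
This function is affine on each side of a diagonal. Its maximum is
attained at a corner and equals $\Scal_{\min}/\log q$.\qed

\end{document}
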